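\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Private Linear Transformation with Individual Privacy:\\ Exact Large-Field Capacity Results Beyond the Divisible Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies single-server Private Linear Transformation with individual privacy. A user wants $L$ linear combinations of $D$ out of $K$ messages, with a uniformly random Maximum Distance Separable coefficient matrix, and must hide for each message whether it is involved. Write $K=nD+R$ with $0<R<D$. The published bounds on the capacity coincide only if $R\le L$ or $R\mid D$. We show that, as the coefficient field grows, the capacity tends to
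\[
\frac{L}{nL+\min\{R,\;L+E,\;2L\}},\qquad E=R-\left\lfloor \frac{D}{\lceil D/R\rceil}\right\rfloor,
\]
provided that $R\le D/(2+3\log_2 D)$ and that either $(D\bmod R)\ge R/4$ or $D\ge 128L^3$. Under the first alternative the converse holds over every field. Privacy and recovery are exact, and the converses cover non-linear protocols. We also prove that the published upper bound on the capacity is tight only in the two known cases, and we give parameters outside our hypotheses for which the formula fails.
\end{abstract}

\section{Introduction}

In single-server \emph{Private Linear Transformation with Individual Privacy (IPLT)}, a server holds $K$ messages and a user needs $L$ linear combinations of $D$ of them. After seeing the query, the server must still assign probability $D/K$ to the involvement of each message. The aim is to download as little as possible. The problem was posed by Esmati, Heidarzadeh, and Sprintson~\cite{EHS}. It models, for instance, a user who reduces the dimension of a few attributes of a remote dataset and does not want to disclose the use of any one attribute.

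Individual privacy originates in work on information retrieval with side information~\cite{HKRS}, and was carried over to the computation of one linear combination in~\cite{HS}. Under the stronger requirement of joint privacy, which hides the whole support, the download cost is $K-D+L$ messages in the settings solved in~\cite{JPLT}. Less is known for individual privacy. Let $n=\lfloor K/D\rfloor$, $R=K\bmod D$, and $S=\gcd(D,R)$. For Maximum Distance Separable (MDS) coefficient matrices, the main theorem of~\cite{EHS} places the optimal download, measured in messages, between
\begin{equation}\label{eq:old}
nL+\min\{R,L\}\qquad\text{and}\qquad nL+\min\{R,LR/S\}.
\end{equation}
The two values agree exactly when $R\le L$ or $R\mid D$. The extended version~\cite{HES} has the same bounds; for $L>S$ its protocol is stated for coefficient matrices that generate generalized Reed--Solomon codes. The multi-server sequel~\cite[Remark~4]{EH} lists the remaining cases as open even for one server and $L=1$. We know of no published improvement of~\eqref{eq:old}.

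This leaves two questions: (i) can the lower value in~\eqref{eq:old} be attained in any further case? (ii) when it cannot, exactly how much more must be downloaded? We answer the first question completely, and the second for a wide range of parameters.

\subsection{Main Contributions}

Let $R\ge1$ and $E=R-\lfloor D/\lceil D/R\rceil\rfloor$. Our results concern the download cost
\[
\Delta^*=nL+\min\{R,\;L+E,\;2L\}.
\]
We construct protocols whose cost tends to $\Delta^*$ as the field grows, whenever $R\le D/(2+3\log_2D)$ or $R^2\le D\max\{L,S\}$. We prove that no protocol costs less than $\Delta^*$, over any field, if $(D\bmod R)\ge R/4$. In the large-field limit the same converse holds for all values of $D\bmod R$ if $D\ge128L^3$.

Thus, for fixed $L$ and large $D$, the large-field capacity is determined exactly for every remainder up to $D/(2+3\log_2D)$. The bounds~\eqref{eq:old} settle only the remainders up to $L$ and the divisors of $D$. We also show that, outside these known cases, every protocol downloads at least one message more than the lower value in~\eqref{eq:old}.

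The converse shows that, if a query has a short answer, then the demands consistent with it form a matroid of a very restricted shape. Privacy then becomes a fractional packing problem. The scheme, called the \emph{Block-and-Pool protocol}, describes the answer by random parity checks with prescribed supports.

\section{Problem Setup}

We use the model of~\cite{EHS}. Random variables are written in bold. Let $L\le D\le K$ be positive integers and $\cK=\{1,\dots,K\}$. Let $p$ be a prime power, $\F_q$ an extension of $\F_p$, and $\theta=\log_2q$. The server stores a uniformly random vector $\mathbf X\in\F_q^K$. The \emph{support} $\mathbf W$ is a uniformly random $D$-subset of $\cK$. The \emph{coefficient matrix} $\mathbf V$ is uniform over the $L\times D$ MDS matrices over $\F_p$, that is, those whose $L\times L$ minors are all nonzero. We consider only fields over which such matrices exist. The variables $\mathbf X,\mathbf W,\mathbf V$ are independent, and the \emph{demand} is $\mathbf Z=\mathbf V\mathbf X_{\mathbf W}$.

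The user sends a query $\mathbf Q$, a possibly randomized function of $(\mathbf W,\mathbf V)$ generated independently of $\mathbf X$. The answer $\mathbf A$ is a function of $\mathbf Q$ and $\mathbf X$. An IPLT protocol must satisfy two conditions:
\begin{itemize}
\item \emph{Individual privacy:} $\Pr(x\in\mathbf W\mid\mathbf Q=Q)=D/K$ for every $x\in\cK$ and every possible query $Q$.
\item \emph{Recoverability:} $H(\mathbf Z\mid\mathbf A,\mathbf Q,\mathbf W,\mathbf V)=0$.
\end{itemize}
The \emph{rate} is $L\theta/H(\mathbf A)$. The \emph{capacity} $C_p$ is the supremum of the rates over all protocols and all extensions $\F_q$ of $\F_p$. We mostly work with the optimal download cost $\Delta_p=L/C_p$. The \emph{large-field capacity} is $\lim_{p\to\infty}C_p$, when this limit exists. The capacity as defined in~\cite{HES} is $\sup_pC_p$. All limits and $O(\cdot)$ terms refer to $p\to\infty$ with $K,D,L$ fixed.

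The case $D\mid K$ is settled by~\eqref{eq:old}, so we assume throughout that $K=nD+R$ with $1\le R<D$. We put
\[
S=\gcd(D,R),\qquad M=\max\{L,S\},\qquad t=\lceil D/R\rceil,\qquad s=tR-D.
\]
Then $t\ge2$, $0\le s<R$, and $E=R-\lfloor D/t\rfloor=\lceil s/t\rceil$. Note that $s/t<R^2/D$.

\section{A Necessary Condition for IPLT Protocols}

Fix a protocol and a possible query $Q$. A \emph{candidate} is a pair $u=(W_u,V_u)$ that has positive probability given $Q$. Let $\cU$ be the set of candidates, and give $u$ the weight
\[
\lambda(u)=\frac KD\Pr\big((\mathbf W,\mathbf V)=u\mid\mathbf Q=Q\big).
\]
For $\cA\subseteq\cU$, let $\lambda(\cA)$ be its total weight and let $W(\cA)=\bigcup_{u\in\cA}W_u$. Let $\cC(\cA)\subseteq\F_p^K$ be the span of the rows of the matrices $V_u$, $u\in\cA$, each placed on $W_u$ and padded with zeros. Put $r(Q)=\dim\cC(\cU)$.

The \emph{steps} of a sequence of candidates $u_1,\dots,u_k$ are the numbers $N_i=|W_{u_i}\setminus\bigcup_{j<i}W_{u_j}|$. A step is \emph{large} if $N_i\ge L$, and \emph{small} otherwise. Parts (ii)--(iv) of the next lemma are the converse argument of~\cite{EHS}, applied to one query at a time. Our improvement comes from also using the exact weights in part (i).

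\begin{lemma}\label{lem:basic}
Every IPLT protocol has the following properties.
\begin{enumerate}
\item[(i)] $\lambda(\cU)=K/D$, and $\sum_{u:\,x\in W_u}\lambda(u)=1$ for every $x\in\cK$.
\item[(ii)] $\dim\cC(\{u_1,\dots,u_k\})\ge\sum_i\min\{L,N_i\}$ for every sequence of candidates.
\item[(iii)] $H(\mathbf A)\ge\theta\,\mathbb E[r(\mathbf Q)]$.
\item[(iv)] $r(Q)\ge nL+\min\{R,L\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) restates individual privacy. For (ii), the rows of the earlier candidates vanish on the $N_i$ new indices of $u_i$, and $V_{u_i}$ has rank $\min\{L,N_i\}$ on these indices.

For (iii), condition on $\mathbf Q=Q$. Then $\mathbf X$ is uniform and independent of $(\mathbf W,\mathbf V)$, and the answer is a fixed function of $\mathbf X$. By recoverability it determines the demand of every candidate. Hence it determines $c\mathbf X$ for all $c\in\cC(\cU)$, and $H(\mathbf A\mid\mathbf Q=Q)\ge r(Q)\theta$. Now average over $Q$.

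For (iv), list all candidates. By (i) the steps sum to $K$. If at least $n+1$ steps are large, (ii) gives $r(Q)\ge(n+1)L$. If $\ell\le n$ steps are large, the small steps sum to at least $K-\ell D$, so
\begin{equation}\label{eq:few}
r(Q)\ge \ell L+K-\ell D\ge nL+R.
\end{equation}
This proves (iv).
\end{proof}

\section{Main Results}

\begin{theorem}\label{thm:main}
Let $K=nD+R$ with $1\le R<D$, and let $\Delta^*=nL+\min\{R,L+E,2L\}$.
\begin{enumerate}
\item[(i)] \emph{(Converse over every field.)} If $s\le3R/4$, then $\Delta_p\ge\Delta^*$ for every $p$. Without this condition,
\[
\Delta_p\ge nL+\min\{R,\;L+E',\;2L\},\qquad E'=R-\left\lfloor\frac{D}{t-1/4}\right\rfloor .
\]
\item[(ii)] \emph{(Converse over large fields.)} We have $\liminf_p\Delta_p\ge\Delta^*$ if $e=\min\{E,L\}-1$ satisfies
\begin{equation}\label{eq:B}
e\ge0\qquad\text{and}\qquad (R-e)(L-e)\ge4L(L+e).
\end{equation}
\item[(iii)] \emph{(Achievability.)} For all parameters, $\limsup_p\Delta_p\le nL+\min\{R,L+E\}$. Moreover, $\limsup_p\Delta_p\le\Delta^*$ if
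\begin{equation}\label{eq:A}
E\le M\qquad\text{or}\qquad t\ge2+3\log_2(R/M).
\end{equation}
\end{enumerate}
\end{theorem}

The condition $s\le3R/4$ says that $R\mid D$ or $(D\bmod R)\ge R/4$. Condition~\eqref{eq:A} holds if $R^2\le DM$, and also if $R\le D/(2+3\log_2D)$. Parts (i) and (ii) are proved in Section~\ref{sec:conv}, and part (iii) in Section~\ref{sec:ach}. The theorem answers the two questions of the introduction as follows.

\begin{corollary}\label{cor:strict}
If $R>L$ and $R\nmid D$, then $\Delta_p\ge(n+1)L+1$ for every $p$. If in addition $D\ge R^2$, then $\Delta_p\to(n+1)L+1$.
\end{corollary}

\begin{proof}
We have $E\ge1$. If $s>3R/4$, then $D/R<t-3/4$, so $E'\ge1$ as well. In either case Theorem~\ref{thm:main}(i) gives the bound. If $D\ge R^2$, then $E=1$ and part (iii) applies.
\end{proof}

\begin{corollary}\label{cor:cap}
Suppose that~\eqref{eq:A} holds.
\begin{enumerate}
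\item[(a)] If $s\le3R/4$ or $\min\{E,L\}\le1$, then $\sup_pC_p=\lim_pC_p=L/\Delta^*$.
\item[(b)] If~\eqref{eq:B} holds or $D\ge128L^3$, then $\lim_pC_p=L/\Delta^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
Two cases are not immediate from the theorem. If $\min\{E,L\}\le1$, the converse follows from Lemma~\ref{lem:basic} when $E=0$ or $R\le L$, and from Corollary~\ref{cor:strict} otherwise.

Now let $e=\min\{E,L\}-1\ge1$, and suppose that~\eqref{eq:B} fails. Then $R(L-e)<e(L-e)+4L(L+e)\le8L^2$. We also have $e<s/t<R^2/D$ and $e(L-e)^2\ge L-1\ge L/2$. Therefore
\[
D<\frac{R^2}{e}<\frac{64L^4}{e(L-e)^2}\le128L^3 .
\]
So $D\ge128L^3$ implies either~\eqref{eq:B} or $\min\{E,L\}\le1$.
\end{proof}

\begin{remark}
For $L=1$, Corollary~\ref{cor:cap}(a) gives $\sup_pC_p=1/(n+2)$ whenever $R\nmid D$ and~\eqref{eq:A} holds. At the other extreme, if $L\ge4D/7$, then $E'\ge R-L$ and $R<2L$. Theorem~\ref{thm:main} then gives $\sup_pC_p=L/(nL+R)$ for every $K$.
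\end{remark}

\begin{remark}
The theorem does not settle all parameters. If~\eqref{eq:A} holds and $s>3R/4$, the bounds in (i) and (iii) differ by at most $E-E'\le\lceil R/(4t)\rceil$ messages. The converse needs some hypothesis here: Example~\ref{ex:fail} has $s=7R/8$ and download cost below $\Delta^*$. If~\eqref{eq:A} fails, the converses remain valid, but we do not claim that $\Delta^*$ is achievable.
\end{remark}

\section{Proof of Converse}\label{sec:conv}

Let $e$ be an integer with $0\le e<\min\{L,R-L\}$, so that $R>2e$. We call a query \emph{$e$-cheap} if $r(Q)\le(n+1)L+e$. We first describe such queries, and then show that for $e<E$ they are impossible or rare under the hypotheses of the theorem.

\subsection{The Structure of a Cheap Query}

A \emph{packing} of sets $Y_1,\dots,Y_m$ is a vector $z\in\mathbb R_{\ge0}^m$ with $\sum_{j:\,x\in Y_j}z_j\le1$ for every $x$. Its \emph{value} is $|z|=\sum_jz_j$. We use elementary facts about matroids, for which see~\cite{Oxley}.

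\begin{lemma}\label{lem:structure}
For an $e$-cheap query there is a partition $\cU=\cH\cup\cG_1\cup\dots\cup\cG_m$, with $2\le m\le2^K$ and all $\cG_j$ nonempty, such that the following hold with $Y_j=\cK\setminus W(\cH\cup\cG_j)$.
\begin{enumerate}
\item[(i)] If $u\in\cG_j$ and $k\ne j$, then $|W_u\cap Y_k|\ge R-e$.
\item[(ii)] For $j\ne k$, the spaces $\cC(\cH)$, $\cC(\cH\cup\cG_j)$, and $\cC(\cH\cup\cG_j\cup\cG_k)$ have dimensions at least $(n-1)L$, $nL$, and $(n+1)L$, respectively.
\item[(iii)] For some $\delta\in[1/D,R/D]$, the numbers $z_j^\circ=\lambda(\cG_j)/\delta$ form a packing of $Y_1,\dots,Y_m$ of value $1+1/\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The matroid.} Consider any listing of $\cU$. Since $e<L$, Lemma~\ref{lem:basic}(ii) allows at most $n+1$ large steps. Since $L+e<R$, inequality~\eqref{eq:few} rules out $n$ or fewer. So there are exactly $n+1$ large steps, and the small steps sum to at most $e$. Each large step is then at least $K-nD-e=R-e$. Any sequence of distinct candidates extends to a listing of $\cU$, so its steps obey the same two size bounds.

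For $\cA\subseteq\cU$, let $\rho(\cA)$ be the number of large steps in a listing of $\cA$. This number does not depend on the listing. Indeed, if we append a fixed listing of $\cU\setminus\cA$, the appended steps depend only on $W(\cA)$, and the total number of large steps is $n+1$. The increment $\rho(\cA\cup\{u\})-\rho(\cA)$ equals $1$ if $|W_u\setminus W(\cA)|\ge L$, and equals $0$ otherwise. It cannot increase when $\cA$ grows. Hence $\rho$ is the rank function of a matroid of rank $n+1$ on $\cU$. There are no loops, because $D\ge L$.

If $\rho(\cA)=k$, then listing $\cA$ first shows that
\begin{equation}\label{eq:size}
kD+e\ \ge\ |W(\cA)|\ \ge\ K-(n+1-k)D-e\ >\ (k-1)D+e .
\end{equation}
The last inequality uses $R>2e$.

\emph{The circuits.} Let $\Gamma$ be a circuit with $k+1$ members. Call an index private to a member if no other member of $\Gamma$ covers it. Let $u$ have the largest number $w$ of private indices. Listing $u$ last in $\Gamma$ gives a small step, so $w\le e$. Every non-private index of $W(\Gamma)$ is covered at least twice, so $2|W(\Gamma)|\le(k+1)(D+w)$. Consequently
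\begin{equation}\label{eq:circuit}
|W(\Gamma\setminus\{u\})|=|W(\Gamma)|-w\le\frac{(k+1)D+(k-1)e}{2}.
\end{equation}
The right side equals $(k-1)D+e-(k-3)(D-e)/2$. For $k\ge3$ this contradicts~\eqref{eq:size}. So every circuit has at most three members.

Suppose that two three-member circuits $\Gamma,\Gamma'$ have different closures. Then $\rho(\Gamma\cup\Gamma')$ is $3$ or $4$. If it is $4$, then~\eqref{eq:circuit} gives in each circuit a pair that covers at most $(3D+e)/2$ indices. The two pairs together have rank $4$ and cover at most $3D+e$ indices, contrary to~\eqref{eq:size}. If it is $3$, note that the closures meet in rank at most $1$. So each circuit has two members outside the closure of the other. These four candidates have rank $3$, and any three of them are independent. They form a circuit of size four, which is impossible.

Hence some flat $\cG$ of rank $2$ contains all three-member circuits; if there are none, take any flat of rank $2$. Every circuit lies in $\cG$ or in one parallel class. The matroid is therefore the direct sum of its restriction to $\cG$ and of $n-1$ parallel classes outside $\cG$. Let $\cH=\cU\setminus\cG$, and let $\cG_1,\dots,\cG_m$ be the parallel classes in $\cG$. Then $m\ge2$. Candidates with equal supports are parallel, so $m\le2^K$.

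\emph{The three claims.} The sets $\cH$, $\cH\cup\cG_j$, and $\cH\cup\cG_j\cup\cG_k$ have ranks $n-1$, $n$, and $n+1$. With Lemma~\ref{lem:basic}(ii) this proves (ii). A candidate $u\in\cG_j$ listed after $\cH\cup\cG_k$ gives a large step, of size $|W_u\cap Y_k|$. This proves (i).

Deleting a parallel class of $\cH$ lowers the rank of $\cU$, so some index is covered only by that class. By Lemma~\ref{lem:basic}(i) the class has weight at least $1$. Writing $\lambda(\cG)=1+\delta$, we get $\delta\le K/D-n=R/D$.

Let $Y=\cK\setminus W(\cH)$. By~\eqref{eq:size}, $|Y|\ge D+R-e\ge D+1$. Each $x\in Y$ is covered by members of $\cG$ of total weight exactly $1$. Summing over $x$ gives $(1+\delta)D\ge|Y|$, so $\delta\ge1/D$. The members of $\cG$ that do not cover $x$ have total weight $\delta$, and they include every class $\cG_j$ with $x\in Y_j$. Since all $Y_j$ lie in $Y$, this proves (iii).
\end{proof}

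Let $z$ be any packing of $Y_1,\dots,Y_m$ and let $u\in\cG_j$. Summing the packing constraints over $x\in W_u$ gives $D\ge\sum_{k\ne j}z_k|W_u\cap Y_k|$. Thus
\begin{equation}\label{eq:key}
|z|-z_j\le\frac{D}{R-e}\qquad\text{for every packing $z$ and every $j$.}
\end{equation}
On the other hand, the largest value $\nu$ of a packing satisfies
\begin{equation}\label{eq:nu}
\nu\ge|z^\circ|\ge1+\frac DR=t+1-\frac sR\ge t+\frac1R .
\end{equation}

\subsection{The Converse over Every Field}

The next lemma extends the classical half-integrality argument for fractional vertex packings of graphs~\cite{NT}.

\begin{lemma}\label{lem:lp}
Suppose that the largest value $\nu$ of a packing of nonempty finite sets exceeds an integer $t$. Then some packing $z$ and some $j$ satisfy $|z|-z_j\ge t-1/4$. If $\nu\ge t+1/4$, they can be chosen with $|z|-z_j\ge t$.
\end{lemma}

\begin{proof}
Let $z$ be an optimal vertex of the packing polytope, and let $z_j$ be its smallest coordinate. If $z_j\le1/4$, both claims hold. So assume that all coordinates exceed $1/4$. Then $z$ is the unique solution of its tight constraints $\sum_{k:\,x\in Y_k}z_k=1$. The terms of such a constraint take one of four forms: a single $1$; two terms $1/2$; one term in $(1/4,1/2)$ and one in $(1/2,3/4)$; or three terms in $(1/4,1/2)$.

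Replace each coordinate in $(1/4,1/2)$ by $1/3$, and each coordinate in $(1/2,1)$ by $2/3$. All tight equations still hold. By uniqueness, $z$ already has all coordinates in $\{1/3,1/2,2/3,1\}$. Every coordinate occurs in a tight constraint, so $2/3$ occurs only if $1/3$ does.

If $z_j=1$, then $\nu$ is an integer and $\nu-z_j\ge t$. If $z_j=1/2$, then $2\nu$ is an integer and again $\nu-z_j\ge t$. If $z_j=1/3$, then $6\nu$ is an integer, so $\nu-z_j\ge t-1/6$. In this last case $\nu\ge t+1/4$ forces $\nu\ge t+1/3$, and then $\nu-z_j\ge t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\tau=t$ for the first claim and $\tau=t-1/4$ for the second. Put
\[
e=\min\{R-L,\;R-\lfloor D/\tau\rfloor,\;L\}-1 .
\]
By Lemma~\ref{lem:basic}(iii), it suffices to show that $r(Q)\ge(n+1)L+e+1$ for every query. If $e<0$, this follows from Lemma~\ref{lem:basic}(iv). Otherwise, suppose that $Q$ is $e$-cheap. By~\eqref{eq:nu} we have $\nu>t$, and $\nu\ge t+1/4$ if $s\le3R/4$. Lemma~\ref{lem:lp} and~\eqref{eq:key} give $\tau\le D/(R-e)$. Hence $e\ge R-\lfloor D/\tau\rfloor$, contrary to the choice of $e$.
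\end{proof}

\subsection{The Converse over Large Fields}

Here we show that a cheap query with $e<E$ forces the sets $Y_j$ to overlap heavily. Under~\eqref{eq:B}, few coefficient matrices allow such overlaps.

For sets $I_1,\dots,I_h$ of column indices, let $d(x)$ be the number of sets that contain $x$. Call an $L\times D$ matrix $V$ \emph{special} if there are such sets, with $1\le h\le2^K$, and vectors $g_x\in\F_p^{2L+e}$ for $x\in\bigcup_kI_k$, satisfying the following conditions.
\begin{enumerate}
\item[(S1)] The first $L$ coordinates of $g_x$ form column $x$ of $V$.
\item[(S2)] The spaces $\Omega_k=\operatorname{span}\{g_x:x\in I_k\}$ satisfy $\dim\Omega_k\le L+e$, and $\dim(\Omega_k\cap\Omega_l)\le e$ for $k\ne l$.
\item[(S3)] $(L-e)\sum_{x:\,d(x)\ge2}d(x)>2hL(L+e)$.
\end{enumerate}

\begin{lemma}\label{lem:special}
$\Pr(\mathbf V\text{ is special})=O(1/p)$.
\end{lemma}

\begin{proof}
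Take a special matrix, together with its sets and vectors. List the indices with $d(x)\ge2$ as $x_1,\dots,x_N$, so that $d_i=d(x_i)$ is non-increasing. Call a pair $(i,k)$ \emph{new} if $x_i\in I_k$ and
\[
g_{x_i}\notin\operatorname{span}\{g_{x_j}:j<i,\ x_j\in I_k\}.
\]
Let $b_i$ be the number of new pairs with first entry $i$. By (S2), $\sum_ib_i\le h(L+e)$. The sets, the listing, and the set of new pairs form a \emph{pattern}. The number of patterns is bounded independently of $p$.

Define $\varphi_i=2L+e$ if $b_i=d_i$, $\varphi_i=L+e$ if $b_i=d_i-1$, and $\varphi_i=e$ otherwise. The vector $g_{x_i}$ lies in $d_i-b_i$ of the spans displayed above. By (S2), the pattern and the earlier vectors therefore confine it to a known subspace of dimension at most $\varphi_i$. In each of the three cases,
\[
d_i(\varphi_i-L)\le2Lb_i-(L-e)d_i ,
\]
where the second case uses $d_i\ge2$. Summing and applying (S3) gives $\sum_id_i(\varphi_i-L)<0$. With $d_{N+1}=0$, this sum equals
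\[
\sum_{j=1}^N(d_j-d_{j+1})\sum_{i\le j}(\varphi_i-L).
\]
Hence some $j$, determined by the pattern, has $\sum_{i\le j}\varphi_i\le jL-1$.

For this pattern the vectors $g_{x_1},\dots,g_{x_j}$ can be chosen in at most $p^{jL-1}$ ways. By (S1) they determine $j$ columns of $V$. So each pattern accounts for at most $p^{LD-1}$ matrices. The lemma follows because there are $(1-O(1/p))p^{LD}$ MDS matrices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Condition~\eqref{eq:B} gives $R-e\ge4L$. Hence $e<\min\{L,R-L\}$ and $\Delta^*=(n+1)L+e+1$. By Lemma~\ref{lem:basic}(iii), it suffices to show that $\mathbf Q$ is $e$-cheap with probability $O(1/p)$.

Fix an $e$-cheap query and an optimal packing $z$. Since $e<E$, we have $D/(R-e)<t$. By~\eqref{eq:key} and~\eqref{eq:nu}, all coordinates of $z$ and of $z^\circ$ exceed $1/R$.

Call $Y_j$ \emph{isolated} if it meets no other $Y_k$. Let there be $m_0$ isolated sets and $m_1$ other sets. Since $z$ is positive, each non-isolated set has $z_j<1$. So a tight constraint that involves a non-isolated set has $d\ge2$ terms, all from non-isolated sets. Add $\eta(z_j-1/2)$ to every non-isolated coordinate. Such a constraint changes by $\eta(1-d/2)\le0$, so the result is a packing for small $\eta>0$. By optimality, the non-isolated coordinates of $z$ sum to at most $m_1/2$. Thus $t<\nu\le m_0+m_1/2$, and by integrality
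\begin{equation}\label{eq:half}
t-m_0\le(m_1-1)/2 .
\end{equation}
If $m_1=0$, the all-one vector is a packing of value at least $t+1$, contrary to~\eqref{eq:key}. Hence $m_1\ge2$.

Fix a non-isolated $Y_j$ and let $u\in\cG_j$. We claim that $V_u$ is special. Index its columns by $W_u$, and take the $h=m_1-1$ sets $I_k=W_u\cap Y_k$, where $Y_k$ runs over the other non-isolated sets. By Lemma~\ref{lem:structure}(i), their sizes sum to at least $h(R-e)$. Each isolated set also takes at least $R-e$ indices of $W_u$. So, by~\eqref{eq:half},
\[
\Big|\bigcup_kI_k\Big|\le D-m_0(R-e)<(t-m_0)(R-e)\le\frac{h(R-e)}2 .
\]
Therefore $\sum_{x:\,d(x)\ge2}d(x)>h(R-e)/2$, and (S3) follows from~\eqref{eq:B}.

By Lemma~\ref{lem:structure}(ii), the quotient $\cC(\cU)/\cC(\cH)$ has dimension at most $2L+e$. The padded rows $c_1,\dots,c_L$ of $V_u$ are independent in it, because they have rank $L$ on any $I_k$, where $\cC(\cH)$ vanishes. Extend them to a list $c_1,\dots,c_{2L+e}\in\cC(\cU)$ that spans the quotient, and let $g_x=(c_1(x),\dots,c_{2L+e}(x))$. Then (S1) holds.

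A linear functional on the quotient is determined by its values on this list, and $g_x$ represents evaluation at $x$. For $x\in I_k$ this functional annihilates $\cC(\cH\cup\cG_k)$. By Lemma~\ref{lem:structure}(ii), each such annihilator has dimension at most $L+e$, and two of them meet in dimension at most $e$. This gives (S2) and proves the claim.

It follows that every $e$-cheap query satisfies
\[
\Pr(\mathbf V\text{ is special}\mid\mathbf Q=Q)\ge\frac DK\lambda(\cG_j)=\frac DK\,\delta z_j^\circ\ge\frac1{KR}.
\]
By Lemma~\ref{lem:special}, the probability of an $e$-cheap query is at most $KR\cdot O(1/p)$.
\end{proof}

\section{Achievability Scheme}\label{sec:ach}

This section presents the Block-and-Pool protocol. Like the protocol of~\cite{EHS}, it permutes the messages and splits them into $n-1$ groups of size $D$ and one group of size $D+R$. The difference is in the last group, where we use local and global parity checks. Codes with locality were connected to single-server retrieval in~\cite{KHSK}. Condition (T3) below is the Hall-type condition for MDS matrices with prescribed zeros from~\cite{DSY}.

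\subsection{The Protocol}

A \emph{template} consists of a probability distribution $\gamma$ on a family $\cF$ of $D$-subsets of $\cK$, and a list of sets $F_1,\dots,F_h\subseteq\cK$, called \emph{checks}, in which repetitions are allowed. It must satisfy three conditions.
\begin{enumerate}
\item[(T1)] Each index lies in a $\gamma$-random member of $\cF$ with probability $D/K$.
\item[(T2)] Any $j$ checks together cover at least $j$ indices.
\item[(T3)] Each $W'\in\cF$ meets exactly $D-L$ checks, and any $j\ge1$ of these cover at least $L+j$ indices of $W'$.
\end{enumerate}

Let $\Lambda$ be an $h\times K$ matrix over $\F_p$ whose row $i$ vanishes outside $F_i$, and let $P$ be the uniform distribution on such matrices. For $W'\in\cF$, let $\Lambda_{W'}$ be the $(D-L)\times D$ submatrix given by the checks that meet $W'$ and the columns in $W'$. Call $\Lambda$ \emph{good} if it has rank $h$ and every $\Lambda_{W'}$ is MDS. In that case each $\ker\Lambda_{W'}$ is a $[D,L]$ MDS code. Let $N_{\rm MDS}$ be the number of $[D,L]$ MDS codes over $\F_p$.

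\textbf{Step 1:} The user draws $W'$ from $\gamma$, and a permutation $\pi$ of $\cK$ uniformly subject to $\pi(W)=W'$. Let $U\subseteq\F_p^{W'}$ be the row space of $V$ with its coordinates moved by $\pi$. For each good $\Lambda$ with $\ker\Lambda_{W'}=U$, the user sends $(\pi,\Lambda)$ with probability $N_{\rm MDS}P(\Lambda)$. With the remaining probability the user sends the symbol $\bot$.

\textbf{Step 2:} On receiving $(\pi,\Lambda)$, the server forms $\tilde X$ with $\tilde X_{\pi(x)}=X_x$. It returns $G\tilde X$, where $G$ is a fixed $(K-h)\times K$ generator matrix of $\ker\Lambda$. On receiving $\bot$, it returns $X$.

\textbf{Step 3:} Padded with zeros, every word of $U$ lies in $\ker\Lambda$. So the user obtains the demand as a linear function of $G\tilde X$. After $\bot$, the user computes it from $X$.

\begin{lemma}\label{lem:protocol}
For every template, these steps define an IPLT protocol, and $\limsup_p\Delta_p\le K-h$.
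\end{lemma}

\begin{proof}
We first check that the probabilities in Step 1 sum to at most $1$. Under $P$, the rows of $\Lambda_{W'}$ are independent, and each is uniform on a set of more than $L$ coordinates. The MDS code $U$ has rank $L$ on any such set, so each row is orthogonal to $U$ with probability $p^{-L}$. The sum is thus at most $N_{\rm MDS}\,p^{-L(D-L)}$. This is at most $1$, since an MDS code is determined by its systematic generator matrix. Recoverability was shown in Step 3.

Given $(W,W',\pi)$, the code $U$ is uniform over the $N_{\rm MDS}$ MDS codes. So for every good $\Lambda$, every $\pi$, and every $W'\in\cF$,
\[
\Pr\big(\mathbf Q=(\pi,\Lambda),\ \mathbf W=\pi^{-1}(W')\big)
=\frac{1}{\binom KD}\cdot\frac{\gamma(W')}{D!\,(K-D)!}\cdot\frac{N_{\rm MDS}P(\Lambda)}{N_{\rm MDS}}
=\frac{\gamma(W')P(\Lambda)}{K!}.
\]
Given such a query, $\pi(\mathbf W)$ has distribution $\gamma$, and (T1) gives individual privacy. Since $\Pr(x\in\mathbf W)=D/K$, privacy also holds for the one remaining query $\bot$. Summing the display shows that $\Pr(\mathbf Q=\bot)=P(\Lambda\text{ is not good})$.

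Delete any $L$ columns of $\Lambda_{W'}$. By (T3) and Hall's theorem, the free entries of the remaining square matrix contain a perfect matching. Its determinant is therefore a nonzero polynomial in these entries. By (T2), the same holds for some $h\times h$ minor of $\Lambda$. A nonzero polynomial of degree $d$ vanishes at a uniformly random point with probability at most $d/p$~\cite{Schwartz}. Hence $\Pr(\mathbf Q=\bot)=O(1/p)$, and
\[
H(\mathbf A)\le1+(K-h)\theta+O(1/p)\,K\theta .
\]
Since $\theta\ge\log_2p$, the bound follows.
\end{proof}

\subsection{Templates from Blocks and Pools}

Split $\cK$ into $n-1$ groups of size $D$ and a set $\cK_0$ of size $D+R$. Each group of size $D$ belongs to $\cF$, has probability $D/K$, and is used $D-L$ times as a check. The simplest choice for $\cK_0$ is to use it $D-L$ times as a check, and to spread the remaining probability $(D+R)/K$ evenly over its $D$-subsets. This is a template with $h=n(D-L)$, so
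\begin{equation}\label{eq:trivial}
\limsup_p\Delta_p\le nL+R .
\end{equation}

To do better, let $e$ be an integer with $0\le e\le R-L$. A \emph{layout of excess $e$} consists of the following.
\begin{itemize}
\item A partition of $\cK_0$ into \emph{pools} and \emph{blocks}. There is at least one pool, and each pool has size $R$. Each block has size $R-a$, where its \emph{deficit} $a$ satisfies $0\le a\le R-L$.
\item A possibly empty family of disjoint \emph{cells}. Each cell lies in a pool and has size between $L$ and $R-L$. Cells are allowed only if $e=L$.
\item For each block, of deficit $a$, a random \emph{patch}, which is an $a$-subset of a pool. For a \emph{free block}, $a\le e$ and the patch always avoids the cells. For a \emph{cell block}, the patch is always a cell. Every block is of one of these two kinds.
\end{itemize}
We require that the expected number of patches containing an index be constant on each pool, and at most $1$.

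\begin{lemma}\label{lem:layout}
If a layout of excess $e$ exists, then $\limsup_p\Delta_p\le(n+1)L+e$.
\end{lemma}

\begin{proof}
A \emph{hole} is a pool, or the union of a block with one of its possible patches. Every hole has size $R$. Give a hole of the second kind the probability of its patch as weight. Give a pool the weight $1$ minus the expected number of patches containing any one of its indices. Then the holes through each index of $\cK_0$ have total weight $1$, so all holes together have weight $(D+R)/R$. For each hole $T$, put $\cK_0\setminus T$ in $\cF$, with probability $R/K$ times the weight of $T$. These probabilities sum to $(D+R)/K$, and (T1) holds.

Let $g=R-L-e$. Under inclusion, $\cK_0$, the pools, the blocks, and the cells form a tree. For a node $B$ of this tree define
\[
\kappa(B)=\begin{cases}
D-L+g,& B=\cK_0,\\
g,& B\text{ is a pool or a free block},\\
|B|-L,& B\text{ is a cell or a cell block}.
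\end{cases}
\]
Every node other than $\cK_0$ satisfies $0\le\kappa(B)\le|B|-L$. Use $B$ as a check with multiplicity $\kappa(B)-\sum_{B'}\kappa(B')$, where $B'$ runs over the children of $B$. Then exactly $\kappa(B)$ checks lie inside $B$.

These multiplicities are nonnegative. At the root, one pool contributes $g$. The other children partition $D$ indices, so they contribute at most $D-L$. For a pool with cells we have $g=R-2L$. A single cell contributes at most $(R-L)-L$, and two or more cells contribute at most $R-2L$.

Each hole contains exactly $g$ checks. This is clear for a pool, and for a free block with its patch. For a cell block of deficit $a$ with its patch, the number is $(R-a-L)+(a-L)=g$. So $W'=\cK_0\setminus T$ meets exactly $D-L$ checks.

Next, let $B$ be a node that meets $W'$. We claim that at most $|B\cap W'|-L$ checks inside $B$ meet $W'$. This holds for the root, and for every node disjoint from $T$. The only other case is a pool containing the patch of $T$, of size $a$. For a free block the number of checks is then $g\le R-a-L$. For a cell block it is $g-(a-L)=R-a-L$. This proves the claim.

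Now take $j\ge1$ checks that meet $W'$. The distinct maximal sets among them are disjoint. Adding the claim over these sets shows that the checks cover at least $L+j$ indices of $W'$, which is (T3). The same argument with $\kappa(B)\le|B|$ gives (T2). Finally, $h=n(D-L)+g$, so $K-h=(n+1)L+e$, and Lemma~\ref{lem:protocol} applies.
\end{proof}

\subsection{Construction of the Layouts}

\begin{lemma}\label{lem:exist}
(i) If $E\le R-L$, there is a layout of excess $E$. (ii) If $R>2L$, $E>L$, and~\eqref{eq:A} holds, there is a layout of excess $L$.
\end{lemma}

\begin{proof}
Since $D+R=(t+1)R-s$, it suffices to use $t+1$ pools and blocks in total, with deficits that sum to $s$. Blocks of deficit $0$ are free and have the empty patch.

(i) Take one pool and $t$ free blocks, with deficits $\lfloor s/t\rfloor$ or $\lceil s/t\rceil$ summing to $s$. Each patch is a uniformly random subset of the pool of the required size. An index of the pool lies in $s/R<1$ patches on average.

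(ii) Suppose first that $E\le M$. Then $M=S>L$ and $0<s\le tS$. Also $S\mid s$, and $S\le R/2$ because $R\nmid D$. Take one pool and cut it into cells of size $S$. Take $s/S$ cell blocks of deficit $S$, each patched by a uniformly random cell, and $t-s/S$ blocks of deficit $0$. Again an index of the pool lies in $s/R$ patches on average.

Now suppose that $E>M$, so that $t\ge2+3\log_2(R/M)$. Then $R>s>tM\ge2M$. This gives $t>5$, and hence $s>5M$.

\emph{Blocks.} Choose $s_0\in[3M,5M)$ with $s_0\equiv s\pmod{2M}$. Every nonnegative integer has a binary expansion with digits $1$ and $2$, the expansion of zero being empty. Applying this to $(s-s_0)/(2M)$, write
\[
s=s_0+s_1+\dots+s_k,\qquad s_c=\beta_c2^cM,\quad\beta_c\in\{1,2\}\quad(1\le c\le k).
\]
Here $2^k\le(s-s_0)/(2M)+1<R/(2M)$. At each level $c\ge1$ take $\beta_c$ cell blocks of deficit $2^cM$. At level $0$ take at most five blocks, with deficits at most $M$ that sum to $s_0$. If $M=L$, these are free blocks. If $M=S>L$, then $S\mid s_0$, and we take cell blocks of deficit $S$. All deficits are at most $R-L$, since $2^cM\le s-s_0<R-3M$ for $c\ge1$ and $R>2M$.

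\emph{Pools.} We split each pool into layers, one for each level, so that layer $c$ has size $(R/s)s_c$ on average. To do so we round cumulative sums with a common random offset, as in systematic sampling~\cite{Madow}. Let $y_c=(R/s)(s_c+\dots+s_k)$, with $y_{k+1}=0$. For $\xi$ uniform on $[0,1)$, put
\[
\hat y_0=R,\qquad \hat y_c=2^cM\left\lfloor\frac{y_c}{2^cM}+\xi\right\rfloor\quad(1\le c\le k),\qquad\hat y_{k+1}=0 .
\]
Let $\ell_c=\hat y_c-\hat y_{c+1}$. These numbers sum to $R$, and $\mathbb E[\ell_c]=(R/s)s_c$.

For $c\ge1$ we have $y_c-y_{c+1}\ge2^cM$, and therefore
\[
\hat y_{c+1}\le y_{c+1}+2^{c+1}M\xi\le y_c+2^cM\xi .
\]
The left side is a multiple of $2^cM$, and $\hat y_c$ is the largest such multiple not exceeding the right side. So $\ell_c$ is a nonnegative multiple of $2^cM$. Also $\ell_0\ge R-y_1-2M\ge s_0-2M\ge M$.

Each of $\hat y_1,\dots,\hat y_k$ jumps at most once as $\xi$ increases. So $(\ell_0,\dots,\ell_k)$ takes at most $k+1$ values. Let the $i$th value be $(\ell_{i,0},\dots,\ell_{i,k})$, with probability $\omega_i$. Create one pool for each $i$, with layers of these sizes. For $c\ge1$, cut layer $c$ into cells of size $2^cM$. If $M=S>L$, then $S\mid\ell_{i,0}$, and we cut layer $0$ into cells of size $S$. If $M=L$, layer $0$ has no cells.

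\emph{Patches.} A block of level $c$ and deficit $a$ chooses pool $i$ with probability $\omega_i\ell_{i,c}\,s/(Rs_c)$. These probabilities sum to $1$. A cell block then takes a uniformly random cell of layer $c$. A free block takes a uniformly random $a$-subset of layer $0$. In both cases, a given index in layer $c$ of pool $i$ lies in the patch with probability $\omega_i\,a\,s/(Rs_c)$. The deficits at level $c$ sum to $s_c$. So every index of pool $i$ lies in $\omega_is/R<1$ patches on average.

The number of pools and blocks used so far is at most
\[
(k+1)+2k+5<3\log_2(R/M)+3\le t+1 .
\]
Adding blocks of deficit $0$ completes the layout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
The first bound follows from~\eqref{eq:trivial} if $L+E>R$, and from Lemmas~\ref{lem:layout} and~\ref{lem:exist}(i) otherwise. It equals $\Delta^*$ unless $R>2L$ and $E>L$. In that case $\Delta^*=(n+2)L$, and under~\eqref{eq:A} Lemmas~\ref{lem:layout} and~\ref{lem:exist}(ii) apply.
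\end{proof}

\section{Examples of the Protocol}

Examples~\ref{ex:small} and~\ref{ex:large} compare the exact download cost with~\eqref{eq:old}. Example~\ref{ex:fail} shows that the converse $\Delta_p\ge\Delta^*$ does not hold for all parameters.

\begin{example}\label{ex:small}
Let $K=13$, $D=8$, and $L=3$. Then $R=5$, $t=2$, $s=2$, and $E=1$. The bounds~\eqref{eq:old} are $6$ and $8$, while $\Delta^*=7$.

Take the pool $\{1,\dots,5\}$ and the blocks $\{6,\dots,9\}$ and $\{10,\dots,13\}$. The complement of $W'$ is the pool with probability $3/13$. Each of the ten sets made of one block and one index of the pool is the complement with probability $1/13$. Every index is left out with probability $5/13$, as (T1) requires. The checks are the pool, the two blocks, and three copies of $\cK$. Thus $h=6$, and the server returns $7$ symbols except with probability $O(1/p)$. By Corollary~\ref{cor:cap}(a), $\sup_pC_p=3/7$.
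\end{example}

\begin{example}\label{ex:large}
Let $D=10000$ and $L=10$. For $K=10501$, the bounds~\eqref{eq:old} are $20$ and $511$. Here $t=s=20$ and $E=1$, so $\inf_p\Delta_p=21$.

For $K=10499$, the bounds~\eqref{eq:old} are $20$ and $509$. Here $t=21\ge2+3\log_2(49.9)$, $E=23$, and $E'=18\ge L$. Parts (i) and (iii) of Theorem~\ref{thm:main} give $\inf_p\Delta_p=30$.
\end{example}

\begin{example}\label{ex:fail}
Let $K=3430$, $D=2870$, and $L=484$. Then $R=560$, $t=6$, $s=490=7R/8$, $E=82$, and $\Delta^*=1044$. We give a template with $K-h=1043$.

Take $8$ red labels and $11$ blue labels. Create $7$ indices for each set of one red and two blue labels, and $5$ indices for each set of four red labels. This makes $7\cdot440+5\cdot70=3430$ indices. Let $T_j$ be the set of indices that carry label $j$. Its size is $7\cdot55+5\cdot35=560$ for a red label, and $7\cdot80=560$ for a blue label. Two of these $19$ sets share $75$ indices if both labels are red, $70$ if the colors differ, and $56$ if both are blue.

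Give $T_j$ the weight $1/4$ if $j$ is red and $3/8$ if $j$ is blue. The sets through each index have total weight $1$. So (T1) holds if $\cK\setminus T_j$ is chosen with probability $R/K$ times this weight.

As checks, take each $T_j$ once and $\cK$ itself $2368$ times. Then $h=2387$, and (T2) is clear. The set $W'=\cK\setminus T_j$ meets $2386=D-L$ checks. Any one of the other $18$ sets $T_k$ covers at least $560-75=L+1$ indices of $W'$. Any two or more of them cover at least $2\cdot485-75\ge L+18$. A collection that includes $\cK$ covers all of $W'$. Hence (T3) holds, and Lemma~\ref{lem:protocol} gives $\limsup_p\Delta_p\le1043<\Delta^*$. In particular, the constant $3/4$ in Theorem~\ref{thm:main}(i) cannot be replaced by $7/8$.
\end{example}

\begin{thebibliography}{12}

\bibitem{EHS} N.~Esmati, A.~Heidarzadeh, and A.~Sprintson, ``Private linear transformation: The individual privacy case,'' arXiv:2102.01662, 2021.

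\bibitem{HKRS} A.~Heidarzadeh, S.~Kadhe, S.~El~Rouayheb, and A.~Sprintson, ``Single-server multi-message individually-private information retrieval with side information,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019.

\bibitem{HS} A.~Heidarzadeh and A.~Sprintson, ``Private computation with individual and joint privacy,'' arXiv:2001.04545, 2020.

\bibitem{JPLT} A.~Heidarzadeh, N.~Esmati, and A.~Sprintson, ``Single-server private linear transformation: The joint privacy case,'' arXiv:2106.05220, 2021.

\bibitem{HES} A.~Heidarzadeh, N.~Esmati, and A.~Sprintson, ``Single-server private linear transformation: The individual privacy case,'' arXiv:2106.05222, 2021.

\bibitem{EH} N.~Esmati and A.~Heidarzadeh, ``Multi-server private linear computation with joint and individual privacy guarantees,'' arXiv:2108.09271, 2021.

\bibitem{Oxley} J.~Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.

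\bibitem{NT} G.~L. Nemhauser and L.~E. Trotter, Jr., ``Properties of vertex packing and independence system polyhedra,'' \emph{Math. Programming}, vol.~6, pp.~48--61, 1974.

\bibitem{KHSK} S.~Kadhe, A.~Heidarzadeh, A.~Sprintson, and O.~O. Koyluoglu, ``On an equivalence between single-server PIR with side information and locally recoverable codes,'' arXiv:1907.00598, 2019.

\bibitem{DSY} S.~H. Dau, W.~Song, and C.~Yuen, ``On the existence of MDS codes over small fields with constrained generator matrices,'' arXiv:1401.3807, 2014.

\bibitem{Schwartz} J.~T. Schwartz, ``Fast probabilistic algorithms for verification of polynomial identities,'' \emph{J. ACM}, vol.~27, no.~4, pp.~701--717, 1980.

\bibitem{Madow} W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math. Statist.}, vol.~20, no.~3, pp.~333--354, 1949.

\end{thebibliography}

\end{document}
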